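\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\I}{\mathcal{I}_\varphi}

\title[Spurious condensation in opPINN]{Spurious condensation in opPINN: a sharp threshold for softened surrogates of the Fokker-Planck-Landau operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The opPINN framework of Lee, Jang and Hwang solves the homogeneous Fokker-Planck-Landau equation in dimension $d=2,3$ with separate surrogates for the diffusion and the drift. Its convergence theorem requires the exponent of the potential to satisfy $\gamma>-d/2-2$. We show that this is a true threshold for surrogates obtained by softening the collision kernel, which are accurate on smooth inputs. Let $-d-2<\gamma<-d$, and soften the diffusion slightly more than the drift. For each $1\le q<d/(d+\gamma+2)$ we construct exact smooth solutions of the surrogate equation whose initial data converge to a Maxwellian in $L^q$ as the softening vanishes, but whose limits contain a Dirac mass at every small time $t>0$. The size of this mass is $t^{(\gamma+2)/(\gamma+d)+o(1)}$. For $-d-2<\gamma<-d/2-2$ this gives, on a fixed velocity ball and a fixed short time interval, neural networks whose loss tends to zero and whose $L^2$ error tends to infinity. For $-d/2-2\le\gamma<-2$, endpoint included, the same surrogates satisfy a weighted $L^2$ error estimate near every smooth, positive, rapidly decaying solution.
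\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
A physics-informed neural network (PINN) is trained by minimizing the residual of a differential equation. For the Fokker-Planck-Landau (FPL) equation, the residual contains two expensive integral operators, the diffusion matrix $D(f)$ and the drift $F(f)$. Lee, Jang and Hwang \cite{LJH} proposed opPINN, in which these are replaced by independently constructed surrogates $D^{nn}$ and $F^{nn}$. Theorem 3.7 of \cite{LJH} bounds the $L^2$ error of the network by its loss, the errors of the surrogates and a boundary error. For $d=2,3$, its condition on the potential reads
\[
\gamma>-\frac d2-2 .
\]
The condition enters through one application of H\"older's inequality, so it may look technical. It just excludes one of the experiments of \cite{LJH}, in which $d=2$ and $\gamma=-3$.

We ask how far this condition can be relaxed if the constants are to be independent of the network. The obstruction that we find comes from using two surrogates. The exact operators satisfy $F=\nabla\cdot D$, and independent surrogates need not. A defect in this identity at very small scales can keep a tiny cluster of particles cold. The cluster then absorbs its surroundings, and the absorbed mass stays positive when the defect and the cluster both tend to zero.

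We work with explicit surrogates, in which the collision kernel is softened at length $\lambda\delta$ in $D$ and at length $\delta$ in $F$. For these surrogates and $d=2,3$ we prove the following.

\begin{itemize}
\item Let $-d-2<\gamma<-d$. Add a suitable vanishing seed to a positive radial Schwartz datum, for example a Maxwellian. If $\lambda-1>0$ does not tend to zero too fast, the solutions of the surrogate equation develop a Dirac mass as $\delta\to0$. Its size at small times is $t^{\kappa+o(1)}$, where $\kappa=(\gamma+2)/(\gamma+d)$ (Theorem \ref{thm:cond}).

\item Let $-d-2<\gamma<-d/2-2$. Then the seed can be chosen to vanish in $L^2$. On a fixed velocity ball and a fixed short time interval, we obtain networks whose opPINN loss tends to zero. Their $L^1$ error stays bounded below, and their $L^2$ error diverges (Theorem \ref{thm:net}).

\item Let $-d/2-2\le\gamma<-2$. Near a smooth, positive, rapidly decaying solution, a weighted $L^2$ error estimate holds on $\R^d$, uniformly in the surrogates and in the nonnegative trial function (Theorem \ref{thm:stab}). Among the exponents $-d-2<\gamma<-2$, this is exactly the range in which that estimate holds (Corollary \ref{cor:sharp}).
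\end{itemize}

The first result is the main one. The third is an energy estimate, included to locate the threshold exactly.

\subsection{The Fokker-Planck-Landau equation}
Throughout the paper $d\in\{2,3\}$, $-d-2<\gamma<-2$, and
\[
\beta=-\gamma-2\in(0,d).
\]
The homogeneous FPL equation for $f(t,v)\ge0$, $v\in\R^d$, is
\begin{equation}\label{FPL}
\partial_tf=\nabla\cdot\big(D(f)\nabla f-F(f)f\big),\qquad D(f)=\Phi*f,\quad F(f)=\Phi*\nabla f,
\end{equation}
where $\Phi(z)=|z|^\gamma(|z|^2I-z\otimes z)$. The kernel has size $|z|^{-\beta}$, and $\gamma>-d-2$ is the condition for it to be locally integrable. We write $\jv=(1+|v|^2)^{1/2}$, $B_\rho$ for the ball of radius $\rho$ about the origin, and $\mathcal S$ for the Schwartz class.

\subsection{Physical quantities and the equilibrium state}\label{sec:physical}
Equation \eqref{FPL} conserves mass, momentum and energy, and $\int f\log f$ does not increase. Every centered Maxwellian $M(v)=c_1e^{-c_2|v|^2}$, $c_1,c_2>0$, is stationary. The relative entropy
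\[
\int\Big(f\log\frac fM-f+M\Big)dv
\]
is therefore nonincreasing. By the Csisz\'ar-Kullback inequality, a solution with small initial relative entropy stays close to $M$ in $L^1$ for all time. These facts remain true if $|z|^\gamma$ is replaced by a softened radial function, provided the same function is used in $D$ and in $F$.

\subsection{Related works}
A small $L^2$ loss is known to be insufficient for some other equations. Wang, Li, He and Wang \cite{WLHW} showed this for high-dimensional Hamilton-Jacobi-Bellman equations. Ko, Son, Cho and Lee \cite{KSCL} showed it for the BGK model by placing a little mass at large velocities, and they restored stability with a velocity weight. Such a weight has no effect on our example, whose residual is zero and whose initial error lies near the origin. An error analysis of a neural particle method for the FPL equation is given in \cite{KSKL}.

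For the exact equation in three dimensions, Guillen and Silvestre \cite{GS} excluded blow-up for $\gamma\in[-3,1]$. Tabary \cite{Tab} proved weak-strong stability in relative entropy for $\gamma\in[-3,0)$. Gualdani and Winter \cite{GW} considered a Maxwellian with a concentrated bump in the Coulomb case and showed that the bump disappears. Our data are of a similar kind, but the bump grows.

The closest instability result that we know is due to Chen \cite{Chen}. For $d=3$ and $\gamma\in[-3,-2)$, he proved finite-time blow-up when the reaction term of the nondivergence form is multiplied by a constant slightly larger than one. That perturbation is fixed and does not conserve mass. Ours conserves mass, and its effect survives at a fixed time when the perturbation is removed. Gismondi, Golding and Novack \cite{GGN} used Nash iteration to construct anomalous rough stationary solutions of the isotropic Landau equation.

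Instantaneous concentration from singular data is known for aggregation equations without diffusion \cite{Dong,BGL}. For the planar Keller-Segel system, point masses after blow-up and their dependence on the regularization were studied in \cite{Vel,DS}. The heuristic for our growth law is Smoluchowski's rate of diffusion-limited capture \cite{Smo}. Our ellipticity bounds are simple versions of those in \cite{DV}. We are not aware of an earlier example in which a consistent regularization of the FPL equation produces a Dirac mass out of an equilibrium.

\subsection{Outline of the paper}
Section \ref{sec:method} defines the surrogates, the initial data and the loss functions. Section \ref{sec:results} states the theorems and derives the consequence for networks. Section \ref{sec:conclusion} concludes. The proofs of Theorems \ref{thm:cond} and \ref{thm:stab} are in Appendices \ref{app:cond} and \ref{app:stab}.

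\section{Methodology: softened surrogates and a vanishing seed}\label{sec:method}
The construction follows the two steps of opPINN. Fix a smooth, radial, nonincreasing function $\zeta$ with $\zeta=1$ on $B_1$ and $\zeta=0$ outside $B_2$.

\subsection{Step 1: The operator surrogate models}
For $\delta\ge0$ put
\[
\psi_\delta(z)=(|z|^2+\delta^2)^{\gamma/2},\qquad \Phi_\delta(z)=\psi_\delta(z)(|z|^2I-z\otimes z).
\]
For $R\in[4,\infty]$ let $V=B_R$ and $\vartheta(v)=\zeta(4v/R)$, so that $\vartheta\equiv1$ if $R=\infty$. For $\delta\in[0,1]$ and $\lambda\in[1,2]$ define
\begin{equation}\label{surrogates}
D^{nn}(g)=\Phi_{\lambda\delta}*(\vartheta g),\qquad F^{nn}(g)=\Phi_\delta*\nabla(\vartheta g),
\end{equation}
and
\[
Q^{nn}(g)=\nabla\cdot\big(D^{nn}(g)\nabla g-F^{nn}(g)g\big).
\]
Each surrogate is a single linear convolution that uses only values of its input in $V$.

The three operator errors that \cite{LJH} assumes to be small are small on smooth inputs. Let $\|h\|_{C^2_k}=\sup_v\jv^{k+d}\sum_{|j|\le2}|\partial^jh(v)|$.

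\begin{lemma}[Accuracy]\label{lem:acc}
If $-d-2<\gamma<-d$ and $k\ge1$, then
\begin{multline}\label{accuracy}
\|(D^{nn}-D)h\|_\infty+\|(F^{nn}-F)h\|_\infty+\|\nabla\cdot(F^{nn}-F)h\|_\infty\\
\le C(\delta^{d-\beta}+R^{-k})\|h\|_{C^2_k},
\end{multline}
where $C$ depends only on $d,\gamma,k$.
\end{lemma}
\begin{proof}
The difference $\Phi_1-\Phi$ is $O(|z|^{-\beta})$ at zero and $O(|z|^\gamma)$ at infinity, so it is integrable. By scaling, $\|\Phi_\delta-\Phi\|_1=C\delta^{d-\beta}$. Put all derivatives on $\vartheta h$ and $(1-\vartheta)h$, and use
$\int_{|w|\ge R/4}|v-w|^{-\beta}\langle w\rangle^{-k-d}dw\le CR^{-k}$.
\end{proof}

\subsection{Step 2: The approximate solutions}
\subsubsection{Initial data for Step 2}
Let $f_0\in\mathcal S$ be positive and radial. For $\sigma\in(0,\beta/2)$ and $\delta>0$ define the seed
\[
S_\delta(v)=\frac{m_0}{\|\zeta\|_1\,\delta^{d(1+\sigma)}}\,\zeta\Big(\frac v{\delta^{1+\sigma}}\Big),\qquad m_0=\int S_\delta=\delta^{\beta-2\sigma}.
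\]
Its norms are
\begin{equation}\label{seednorm}
\|S_\delta\|_q=C\delta^{\beta-2\sigma-(1+\sigma)d(1-1/q)}.
\end{equation}
Hence, for any given $1\le q<d/(d+\gamma+2)$, the seed tends to zero in $L^q$ if $\sigma$ is small enough. We consider the problem
\begin{equation}\label{sureq}
\partial_tg=Q^{nn}(g),\qquad g(0)=f_0+S_\delta .
\end{equation}

\begin{lemma}[Existence]
For $\delta>0$, problem \eqref{sureq} has a unique nonnegative solution $g_\delta\in C^\infty([0,\infty);\mathcal S)$. It is radial and has constant mass.
\end{lemma}
\begin{proof}
Start from $g^{(0)}(t)=g(0)$, and let $g^{(i+1)}$ solve the linear equation with coefficients $D^{nn}(g^{(i)})\ge0$ and $F^{nn}(g^{(i)})$. This preserves nonnegativity, mass and radial symmetry. All velocity derivatives of the coefficients are bounded in terms of $\delta$ and the mass. For such linear equations, Oleinik's estimates bound all derivatives of the solution without any ellipticity constant \cite[Section 3.2]{SV}. Applied after conjugation by powers of $\jv$, they bound every Schwartz seminorm of $g^{(i)}$ on bounded time intervals, uniformly in $i$. The linear evolution is an $L^1$ contraction, so
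\[
\|(g^{(i+1)}-g^{(i)})(t)\|_1\le C\int_0^t\|(g^{(i)}-g^{(i-1)})(t')\|_1\,dt'.
\]
Thus the iteration converges. The same estimate gives uniqueness, and the equation gives smoothness in time.
\end{proof}

\subsubsection{Loss functions for Step 2}
A \emph{network} is a function $f^{nn}(t,v)$ with one hidden $\tanh$ layer and the softplus output $x\mapsto\log(1+e^x)$, extended by zero outside $V$. Given a solution $f$ of \eqref{FPL} on $[0,T]$, the loss of \cite{LJH} is
\[
Loss_{Total}(f^{nn})=\int_0^T\|\partial_tf^{nn}-Q^{nn}(f^{nn})\|_{L^2(V)}^2dt+\|f^{nn}(0)-f(0)\|_{L^2(V)}^2 .
\]
The boundary error of \cite{LJH} is
\[
\epsilon(f^{nn})=\sup\big\{|\partial_v^j(f^{nn}-f)(t,v)|:\ 0\le t\le T,\ |v|\ge R,\ |j|\le2\big\},
\]
where values on $\partial V$ are taken from inside. On the whole space we use the norm $\|h\|_w=\|\jv^6h\|_{L^2(\R^d)}$ and the loss
\[
Loss_w(g)=\int_0^T\|\partial_tg-Q^{nn}(g)\|_w^2dt+\|g(0)-f(0)\|_w^2 .
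\]

\section{On convergence and non-convergence of neural network solutions}\label{sec:results}
We first recall the approximation theorem that we need.

\begin{theorem}[Li, a special case of Theorem 2.1 in \cite{Li}]\label{thm:Li}
A function that is smooth near a compact subset of a Euclidean space can be approximated uniformly on that set, together with its derivatives of order at most two, by finite sums $\sum_ic_i\tanh(w_i\cdot x+b_i)$.
\end{theorem}

For $\gamma<-d$ set
\[
\kappa=\frac{\gamma+2}{\gamma+d}=\frac\beta{\beta+2-d},\qquad L=\Big(\frac{2d}{|\gamma+d|}\Big)^{1/2}.
\]

\begin{theorem}[Condensation]\label{thm:cond}
Let $d\in\{2,3\}$ and $-d-2<\gamma<-d$, and let $f_0\in\mathcal S$ be positive and radial. Fix $\sigma\in(0,\beta/2)$, $\eta\in(0,\kappa)$, $k\ge5$, and an even integer $p$ that is large enough in terms of $d,\gamma,\eta$. There are $T_0,\bar\delta,C>0$ and times $t_\delta$, with $t_\delta\to0$ as $\delta\to0$, with the following property. If
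\[
0<\delta\le\bar\delta,\qquad 1+\delta^\sigma\le\lambda\le2,\qquad 4\le R\le\infty,
\]
then the solution of \eqref{sureq} satisfies
\begin{equation}\label{growth}
t^{\kappa+\eta}\le\int_{|v|\le2L\delta}g_\delta(t,v)\,dv\le t^{\kappa-\eta}\qquad\text{for }t_\delta\le t\le T_0,
\end{equation}
and
\begin{equation}\label{outer}
\|\jv^kg_\delta(t)\|_{L^p(|v|\ge2L\delta)}\le C\qquad\text{for }0\le t\le T_0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cond}.
\end{proof}

For fixed $t\in(0,T_0]$, the measures $g_\delta(t)\,dv$ are tight by \eqref{outer}. Every weak limit is the sum of an $L^p$ function and a Dirac mass at the origin, whose size lies between $t^{\kappa+\eta}$ and $t^{\kappa-\eta}$. The ratio $\lambda$ of the softening lengths may tend to $1$.

\begin{remark}[The mechanism]
This remark is heuristic. When $R=\infty$, the surrogate equation loses energy at the rate
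\[
(d-1)\iint(\psi_\delta-\psi_{\lambda\delta})(v-v_*)\,|v-v_*|^2g(v)g(v_*)\,dv\,dv_*,
\]
and this keeps the seed concentrated. A point mass $m$ produces no radial diffusion, but it produces an inward drift of size $m|v|^{-\beta-1}$. The drift dominates the background diffusion within the radius $\rho=m^{1/\beta}$. Smoluchowski's capture rate gives $m'\approx\rho^{d-2}=m^{(d-2)/\beta}$, up to a logarithm if $d=2$. For $\gamma<-d$, this equation has a solution of size $t^\kappa$ starting from zero.
\end{remark}

Our second theorem places the example in the setting of \cite{LJH}.

\begin{theorem}[Non-convergence of the neural network solution]\label{thm:net}
Let $d\in\{2,3\}$ and $-d-2<\gamma<-d/2-2$, and let $f=M$ be a centered Maxwellian. Fix $\eta\in(0,\kappa)$ and $k\ge1$. There are $T_0,C>0$ with the following property. For all $T\in(0,T_0]$ and $R\in[4,\infty)$ there are surrogates \eqref{surrogates} with $\delta_i\to0$ and $\lambda_i\to1$, and networks $f_i^{nn}$, such that
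\[
Loss_{Total}(f_i^{nn})\to0,\qquad \epsilon(f_i^{nn})\le CR^{-k},
\]
while
\[
\liminf_{i\to\infty}\|f_i^{nn}(T)-f\|_{L^1(V)}\ge T^{\kappa+\eta},\qquad \|f_i^{nn}(T)-f\|_{L^2(V)}\to\infty .
\]
\end{theorem}
\begin{proof}
The assumption gives $\beta>d/2$ and $\gamma<-d$. By \eqref{seednorm}, we can choose $\sigma$ so that $\|S_\delta\|_2\to0$. Apply Theorem \ref{thm:cond} with $f_0=M$, $\lambda=1+\delta^\sigma$, and a large weight exponent $k'$. Then $Loss_{Total}(g_\delta)=\|S_\delta\|_2^2\to0$. By \eqref{growth}, for small $\delta$,
\[
\int_{B_{2L\delta}}|g_\delta(T)-M|\ge T^{\kappa+\eta}-C\delta^d .
\]
The Cauchy-Schwarz inequality then gives $\|g_\delta(T)-M\|_{L^2(V)}\ge cT^{\kappa+\eta}\delta^{-d/2}$.

Next we bound the boundary error. For $r=|v|$ in $I_0=[R-1,R+1]$, the point $v$ is at distance at least $1$ from the support of $\vartheta$. There the equation takes the form $g_t=(ag_r)_r+b_1g_r+b_0g$. The coefficients and all their $r$-derivatives are bounded independently of $\delta$ and $R$, and $a\ge cR^\gamma$ by \eqref{elliptic}. Let $I_j=[R-2^{-j},R+2^{-j}]$. Differentiate $j$ times and test with $\partial_r^jg$ times a squared cutoff. This gives
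\begin{multline*}
\sup_{t\le T_0}\|\partial_r^jg\|_{L^2(I_{j+1})}^2+R^\gamma\int_0^{T_0}\|\partial_r^{j+1}g\|_{L^2(I_{j+1})}^2dt\\
\le C\|M\|_{H^j(I_j)}^2+CR^{-\gamma}\int_0^{T_0}\|g\|_{H^j(I_j)}^2dt .
\end{multline*}
By \eqref{outer}, $\|g\|_{L^2(I_0)}\le CR^{-k'}$. Taking $j=0,1,2,3$ in turn and using $H^3\subset C^2$ on an interval, we get $\|g\|_{C^2(I_4)}\le CR^{k_0-k'}$, where $k_0$ depends only on $\gamma$. Choose $k'\ge\max(5,k+k_0)$. The derivatives of $M$ of order at most two are also $O(R^{-k})$ for $|v|\ge R$.

Finally, fix $\delta$ and let $\varsigma>0$. The function $\log(e^{g_\delta+\varsigma}-1)$ extends smoothly to a neighborhood of $[0,T]\times\overline V$. Apply Theorem \ref{thm:Li}, compose with the softplus, and let $\varsigma\to0$. This shows that $g_\delta$ is a limit of networks in $C^2([0,T]\times\overline V)$. For fixed $\delta$, the loss, the boundary error and the two error norms are continuous in this topology. It remains to choose a sufficiently close network for each $\delta_i$.
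\end{proof}

At and above the threshold, the same surrogates are stable.

\begin{theorem}[Convergence at and above the threshold]\label{thm:stab}
Let $d\in\{2,3\}$ and $-d/2-2\le\gamma<-2$, and let $f\in C^1([0,T];\mathcal S)$ be a positive solution of \eqref{FPL}. There are $c,C>0$, depending only on $f,T,d,\gamma$, with the following property. Take any surrogates \eqref{surrogates} and any nonnegative $g\in C^1([0,T];\mathcal S)$, and put
\[
\mathcal E=Loss_w(g)^{1/2}+\sup_{t\le T}\big(\|(D^{nn}-D)f\|_\infty+\|(F^{nn}-F)f\|_\infty\big).
\]
If $\mathcal E\le c$, then $\sup_{t\le T}\|g(t)-f(t)\|_w\le C\mathcal E$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

\begin{corollary}[The sharp threshold]\label{cor:sharp}
Let $d\in\{2,3\}$, $-d-2<\gamma<-2$ and $T>0$, and let $f$ be a centered Maxwellian. The conclusion of Theorem \ref{thm:stab} holds if and only if $\gamma\ge-d/2-2$. For smaller $\gamma$, the condition $\mathcal E\to0$ does not even imply that $g(t)\to f$ in distributions for each $t$.
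\end{corollary}
\begin{proof}
For $\gamma<-d/2-2$, take $g=g_\delta$ with $f_0=f$, $R=\infty$, $\lambda=1+\delta^\sigma$ and $\sigma$ small. Then $\mathcal E\to0$ by \eqref{accuracy} and \eqref{seednorm}, and \eqref{growth} applies at $t=\min(T,T_0)$.
\end{proof}

\begin{remark}[Connection with Theorem 3.7 of \cite{LJH}]
In Theorem \ref{thm:net}, the loss, the boundary error and the operator errors \eqref{accuracy} stay bounded while the $L^2$ error diverges. So below the threshold, no estimate of the form given in \cite{LJH} holds with a constant independent of the network and the surrogates, whatever its dependence on $T$, $R$ and $f$.

This statement reads the operator norm as in \eqref{accuracy}. The spaces for that norm are not specified in \cite{LJH}. The proof there applies the surrogate bound to $f^{nn}$ itself, and its constants involve $\sup|\nabla f^{nn}|$. Our surrogates do not resolve the concentrated part of $g_\delta$, and we do not exclude estimates that depend on the network in this way.
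\end{remark}

\begin{remark}[The role of the mismatch]
Take $\lambda=1$, $R=\infty$ and $f_0=M$. The initial relative entropy is $O(m_0\log(1/\delta))$. By Section \ref{sec:physical}, $g_\delta\to M$ in $L^1$, uniformly in time. Changing $\lambda$ from $1$ to $1+\delta^\sigma$ therefore changes the limit when $\gamma<-d$.
\end{remark}

\begin{remark}[The exponent $\gamma=-3$]
The planar experiment of \cite{LJH} lies exactly at the threshold. Theorem \ref{thm:stab} covers this exponent. On the other hand, Theorem \ref{thm:cond} produces a condensate of size $t^{1+o(1)}$ from an initial error that vanishes in any prescribed $L^q$ with $1\le q<2$. The three-dimensional Coulomb case is covered by Theorem \ref{thm:stab}, and it is the excluded endpoint of Theorem \ref{thm:cond}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For the softened surrogates \eqref{surrogates}, the exponent $-d/2-2$ separates uniform weighted $L^2$ stability from a macroscopic failure. Below it, a vanishing mismatch between the surrogates and a vanishing initial error turn an equilibrium into a state with a Dirac mass. Positivity, conservation of mass and a zero residual do not prevent this. Imposing $F^{nn}=\nabla\cdot D^{nn}$ removes the whole-space Maxwellian example, which suggests learning one operator and deriving the other from it.

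We have not decided whether the $L^2$ estimate fails below the threshold for the exact operators. The behavior of the condensate at large times also remains open.

\appendix
\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}
We split the solution into a core and an outer part. We show that the core stays concentrated and that the outer part stays bounded in $L^p$. We then measure the flow into the core with test functions that are subharmonic away from the origin.

\subsection{Notation and the bootstrap assumption}
Here $d-2<\beta<d$. We write $g=g_\delta$, $r=|v|$, $e=v/r$ and $z=v-v_*$. A star on a function denotes evaluation at $v_*$. The requirement on $p$ is that $\nu=d(1-1/p)$ satisfy
\begin{equation}\label{pchoice}
\nu>\beta,\qquad \frac\beta{\beta+2-\nu}>\kappa-\frac\eta2 .
\end{equation}
Fix $0<\mu<\min(1,\nu-\beta)$. Choose $\alpha\in(d-2,\beta)$, $\omega>1$ and $\varepsilon\in(0,1/4)$ with
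\begin{equation}\label{exponents}
\omega\alpha+d-\alpha<(1-2\varepsilon)\omega\beta,\qquad \frac{\omega\beta}{2(1-2\varepsilon)}<\kappa+\eta .
\end{equation}
To do so, take $\omega$ slightly larger than $2/(\beta+2-d)$, and then take $\alpha-(d-2)$ and $\varepsilon$ small. Choose an even integer $n$ and an integer $J$ with
\begin{equation}\label{nJ}
n\sigma/\beta\ge\beta+2,\qquad \varepsilon\alpha J\ge d+1 .
\end{equation}
An integer $N=N(d,\gamma,p,\sigma)\ge2$ will be fixed in Lemma \ref{lem:outer}.

Constants $c,C>0$ may depend on these parameters and on $f_0$ and $k$. They do not depend on $\delta,\lambda,R$, on $T_0\le1$, or on the scales $\rho,\ell$ used below. We take $T_0$ small and then $\delta$ small.

Put $\chi(v)=1-\zeta(v/(L\delta))$ and
\[
u=\chi^Ng,\qquad s=g-u,\qquad m(t)=\int s,\qquad X(t)=\|\jv^ku\|_p^p .
\]
The core $s$ is supported in $\{r\le2L\delta\}$, and the outer part $u$ in $\{r\ge L\delta\}$. Initially $m\ge m_0$ and $X\le X_0:=\|\jv^kf_0\|_p^p$. Let $[0,t_*]$ be the largest subinterval of $[0,T_0]$ starting at $0$ on which
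\begin{equation}\label{bootstrap}
X\le X_0+1,\qquad m\ge m_0/4 .
\end{equation}
We work on $[0,t_*]$ until we have shown that $t_*=T_0$.

By H\"older's inequality and conservation of mass,
\begin{equation}\label{morrey}
\int_{|v_*-v|\le\rho}u_*\,dv_*\le C\min(1,\rho^\nu)\qquad(v\in\R^d,\ \rho>0).
\end{equation}
Summing over dyadic shells gives
\begin{equation}\label{potential}
\int_{|z|\le\rho}|z|^{-\beta}u_*\,dv_*\le C\min(1,\rho^\mu),\qquad
\int_{|z|\ge\rho}|z|^{-\beta-1}u_*\,dv_*\le C\rho^{\mu-1}.
\end{equation}

Let $K_\delta=-\nabla\cdot\Phi_\delta=(d-1)\psi_\delta(z)z$ and $H=K_\delta+K_{\lambda\delta}$. We have
\begin{equation}\label{kernels}
|\nabla^j\Phi_{\lambda\delta}|\le C_j(|z|+\delta)^{-\beta-j},\qquad
|\nabla^jK_\delta|+|\nabla^jH|\le C_j(|z|+\delta)^{-\beta-1-j}.
\end{equation}
The equation is $\partial_tg=\nabla\cdot(A\nabla g+Bg)$, with $A=\Phi_{\lambda\delta}*(\vartheta g)$ and $B=K_\delta*(\vartheta g)$. By radial symmetry, $Ae=ae$ and $B=be$ for scalar functions $a,b$. Subscripts $s$ and $u$ denote the parts of these coefficients generated by $s$ and $u$. Note that $\vartheta=1$ on $B_1$ and $|\nabla\vartheta|\le C/\jv$.

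For a smooth test function $\varphi$, integration by parts gives $\frac d{dt}\int g\varphi=\I(g,g)$, where
\[
\I(g_1,g_2)=\iint g_1(v)(\vartheta g_2)(v_*)\big[\Phi_{\lambda\delta}(z):\nabla^2\varphi(v)-H(z)\cdot\nabla\varphi(v)\big]dv\,dv_* .
\]
Since $H$ is odd, $\I(g_1,g_2)+\I(g_2,g_1)=\iint g_1(v)g_2(v_*)P_\varphi\,dv\,dv_*$, where
\[
P_\varphi=\Phi_{\lambda\delta}(z):(\vartheta_*\nabla^2\varphi+\vartheta\nabla^2\varphi_*)-H(z)\cdot(\vartheta_*\nabla\varphi-\vartheta\nabla\varphi_*).
\]
This kernel vanishes unless $v$ or $v_*$ lies in the support of $\nabla\varphi$, and
\begin{equation}\label{pair}
|P_\varphi|\le C|z|^{-\beta}\big(\|\nabla\varphi\|_\infty+\|\nabla^2\varphi\|_\infty\big).
\end{equation}

As a first application, take a fixed bump function $\varphi$ supported in $\{1/2\le r\le1\}$. There is no core-core term, so \eqref{potential} and \eqref{pair} give $|\frac d{dt}\int g\varphi|\le C$. For small $T_0$, this annulus therefore keeps mass at least $c$. We have $e\cdot\Phi_{\lambda\delta}(z)e=\psi_{\lambda\delta}(z)(|v_*|^2-(v_*\cdot e)^2)$. Averaging over the direction of $v_*$ for the lower bound, and using \eqref{potential} for the upper bound, we obtain
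\begin{equation}\label{elliptic}
c\jv^\gamma\le a_u\le C,\qquad a\ge a_u .
\end{equation}

\subsection{The core acts as a point mass}
\begin{lemma}\label{lem:core}
For $r\ge L\delta$,
\begin{equation}\label{pointmass}
|\Phi_{\lambda\delta}*s-m\Phi_{\lambda\delta}|+r|H*s-mH|\le C\delta^\sigma mr^{-\beta},
\end{equation}
and
\begin{equation}\label{coresigns}
a_s\le C\delta^\sigma mr^{-\beta},\qquad b_s\ge cmr^{-\beta-1},\qquad \nabla\cdot B_s\le-cmr^\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Let $E=\int s|v|^2$, $\varphi=|v|^2\zeta(v/(2L\delta))$ and $\widetilde E=\int g\varphi$. By \eqref{morrey}, $0\le\widetilde E-E\le C\delta^{2+\nu}$. If $v$ and $v_*$ both lie in the core, then
\[
P_\varphi=-2(d-1)(\psi_\delta-\psi_{\lambda\delta})(z)|z|^2\le-c(\lambda-1)\delta^\gamma|z|^2 .
\]
This is the only place where the mismatch is used. Since $s$ is radial, $\iint ss_*|z|^2=2mE$.

By \eqref{morrey}, \eqref{potential} and \eqref{pair}, the core-outer terms are at most $Cm$, and the outer-outer term is at most $C\delta^\nu\le Cm$. Since $\lambda-1\ge\delta^\sigma$ and $\delta^{\sigma+\gamma+2+\nu}\le1$, we get
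\[
\widetilde E'\le m\big(C-c\delta^{\sigma+\gamma}\widetilde E\big).
\]
Also $\widetilde E(0)\le C\delta^{\beta+2}$. Hence, by \eqref{bootstrap},
\[
E\le\widetilde E\le C\delta^{\beta+2-\sigma}\le C\delta^{2+\sigma}m .
\]

Let $G$ be a kernel with $|\nabla^2G|\le C(|z|+\delta)^{-j-2}$, where $j>0$. The first moment of $s$ vanishes, and $|v-w|+\delta$ is comparable to $r$ for $|w|\le2L\delta$ and $r\ge L\delta$. Taylor's formula therefore gives
\[
|G*s-mG|\le CEr^{-j-2}\le C\delta^\sigma mr^{-j}.
\]
With \eqref{kernels}, this proves \eqref{pointmass} and the corresponding bounds for $K_\delta$ and $\nabla\cdot K_\delta$. Finally, for $r\ge L\delta$ we have $\Phi_{\lambda\delta}(v)e=0$, $K_\delta(v)\cdot e\ge cr^{-\beta-1}$ and, by the choice of $L$,
\[
\nabla\cdot K_\delta=(d-1)(r^2+\delta^2)^{\gamma/2-1}\big((d+\gamma)r^2+d\delta^2\big)\le-cr^\gamma .
\]
These give \eqref{coresigns} for small $\delta$.
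\end{proof}

\subsection{The outer part stays bounded}
\begin{lemma}\label{lem:outer}
For a suitable $N$, we have $X'\le C$.
\end{lemma}
\begin{proof}
Put $W=\jv^k\chi^Ng$ and $y=W^{p/2}$. On $\{\chi>0\}$, the logarithmic derivative of the weight is $\xi=\xi_1+\xi_2$, where $\xi_1=N\chi_r/\chi\ge0$ and $\xi_2=kr/(1+r^2)$. Integration by parts and Young's inequality give
\begin{align}
X'&=-p\int\big((p-1)W^{p-2}W_r+\xi W^{p-1}\big)\big(aW_r-a\xi W+bW\big)\notag\\
&\le-\int ay_r^2+\int\big[Ca\xi^2-p\xi b+(p-1)\nabla\cdot B\big]y^2 .\label{Xprime}
\end{align}

\emph{A crude bound.} The same computation without the weight gives
\[
\frac d{dt}\int g^p\le-c\int_{B_1}|\nabla g^{p/2}|^2+C\delta^\gamma\int g^p .
\]
The integral of $g^p$ outside $B_1$ is at most $X$. For $0<\varsigma\le1$, the Gagliardo-Nirenberg inequality and the bound on the mass give
\[
\int_{B_1}g^p\le\varsigma\int_{B_1}|\nabla g^{p/2}|^2+C\varsigma^{-d(p-1)/2}.
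\]
Take $\varsigma$ to be a small multiple of $\delta^{-\gamma}$, and use \eqref{seednorm} for the initial value. We find $\|g\|_p^p\le C\delta^{-N_0}$, with an exponent $N_0$ that depends only on $d,\gamma,p,\sigma$. Fix $N\ge2$ so that $\gamma+\sigma Np/2\ge N_0$.

\emph{The cutoff and core terms.} The function $\xi_1$ is supported in $\{L\delta\le r\le2L\delta\}$. On this annulus $\xi_1\le C/(r\chi)$ and $mr^{-\beta}\ge c\delta^{-2\sigma}$. Also $|b_u|\le C/\delta$ by \eqref{potential} and \eqref{kernels}, while $b_s\ge c\delta^{-1-2\sigma}$ there. Thus $\xi_1b\ge0$. By \eqref{coresigns}, $\xi_2b_s\ge0$ on $\{\chi>0\}$. By \eqref{elliptic} and \eqref{coresigns},
\[
Ca\xi^2+(p-1)\nabla\cdot B_s\le C+mr^\gamma\big(C\delta^\sigma\chi^{-2}-c\big).
\]
The last bracket is positive only where $\chi^2\le C\delta^\sigma$. Its contribution to \eqref{Xprime} is therefore at most $C\delta^{\gamma+\sigma Np/2}\|g\|_p^p\le C$. We conclude that
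\begin{equation}\label{Xreduced}
X'\le-c\int\jv^\gamma|\nabla y|^2+C+\mathcal N,\qquad
\mathcal N=\int\big[(p-1)\nabla\cdot B_u-p\xi_2b_u\big]y^2 .
\end{equation}

\emph{The self-interaction.} Let $K^0(z)=\zeta(2z)K_\delta(z)$. The kernel $K_\delta-K^0$ and its divergence are bounded, so they contribute at most $CX$ to $\mathcal N$. The kernel $K^0$ is odd and bounded by $C|z|^{\gamma+1}$. Its divergence is even, has integral zero, and is bounded by $C|z|^\gamma$. With $\bar u=\vartheta u$ we can thus write
\begin{gather*}
\int y^2\,(\nabla\cdot K^0)*\bar u=-\frac12\iint(\nabla\cdot K^0)(z)(y^2-y_*^2)(\bar u-\bar u_*),\\
K^0*\bar u=\int K^0(z)(\bar u_*-\bar u)\,dv_* .
\end{gather*}
Hence
\[
|\mathcal N|\le C+C\iint_{|z|\le1}|z|^\gamma\big(|y-y_*|+|z|(y+y_*)\big)(y+y_*)|\bar u-\bar u_*| .
\]
For $|z|\le1$ we have
\[
|\bar u-\bar u_*|\le C\jv^{-k}\big(|W-W_*|+|z|(W+W_*)\big).
\]
If $W\ge W_*$, then $y-y_*\ge W^{p/2-1}(W-W_*)$. By symmetry it follows that
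\[
(y+y_*)|W-W_*|\le2(W+W_*)|y-y_*| .
\]
Set $\tilde y=\jv^{\gamma/2}y$ and $p'=p/(p-1)$. Since $k\ge-\gamma$, these bounds and H\"older's inequality give
\begin{align*}
|\mathcal N|&\le C+C\iint_{|z|\le1}|z|^\gamma(W+W_*)\big(|\tilde y-\tilde y_*|^2+|z|^2(\tilde y+\tilde y_*)^2\big)\\
&\le C+C\|W\|_p\int_{|z|\le1}|z|^\gamma\big(\|\tilde y-\tilde y(\cdot-z)\|_{2p'}^2+|z|^2\|\tilde y\|_{2p'}^2\big)dz .
\end{align*}
Because $\nu>\beta$, there is $\theta\in(0,1)$ with $\beta+2-d<2\theta<2-d/p$. The embedding $H^{d/(2p)}\subset L^{2p'}$ gives
\[
\|\tilde y-\tilde y(\cdot-z)\|_{2p'}\le C|z|^\theta\|\tilde y\|_{H^{\theta+d/(2p)}} .
\]
Since $\gamma+2\theta>-d$, we obtain $|\mathcal N|\le C+C\|\tilde y\|_{H^{\theta+d/(2p)}}^2$. The Sobolev exponent is less than $1$, and $\|\tilde y\|_2^2\le X$. By interpolation, $\mathcal N$ is absorbed by the negative term in \eqref{Xreduced}, up to a constant.
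\end{proof}

\subsection{Test functions for the captured mass}
Let $\rho_0=\delta^{1-\sigma/\beta}$, so that $\rho_0\gg\delta$ and $\rho_0^\beta=\delta^\sigma m_0$. For $\rho_0\le\rho\le\ell\le1$ define
\[
\phi_\rho=\big(1+(r/\rho)^n\big)^{-\alpha/n},\qquad \tau=(\rho/\ell)^\alpha,\qquad \Xi_\tau(x)=\frac{x^{J+1}}{(x+\tau)^J},
\]
and
\[
\varphi_{\rho,\ell}=\Xi_\tau(\phi_\rho),\qquad Y_{\rho,\ell}(t)=\int g\,\varphi_{\rho,\ell}.
\]
The function $\varphi_{\rho,\ell}$ takes values in $(0,1)$. It is comparable to $1$ for $r\le\rho$ and to $(\rho/r)^\alpha$ for $\rho\le r\le\ell$, and it decays like a high power beyond $\ell$.

\begin{lemma}\label{lem:test}
The function $Y=Y_{\rho,\ell}$ satisfies
\begin{equation}\label{Ycrude}
Y'\ge-C\rho^{-2}Y .
\end{equation}
There is a constant $\Gamma\ge1$ such that, whenever $m(t)\ge\Gamma\rho^\beta$,
\begin{equation}\label{Ygain}
Y'\ge c\int_{r\ge\rho}\frac{g\,\varphi_{\rho,\ell}}{r^2}-CY .
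\end{equation}
\end{lemma}
\begin{proof}
Write $\phi=\phi_\rho$, $\varphi=\varphi_{\rho,\ell}$, $h=r^n/(\rho^n+r^n)$ and $\varphi_1=h\varphi$. Direct differentiation gives
\[
r\phi_r=-\alpha h\phi,\qquad rh_r=nh(1-h),\qquad r^2\Delta\phi=\alpha h\phi\big[\alpha h-n(1-h)-(d-2)\big],
\]
and
\[
\Xi_\tau\le x\Xi_\tau'\le(J+1)\Xi_\tau,\qquad 0\le x^2\Xi_\tau''\le J(J+1)\Xi_\tau .
\]
Since $\alpha>d-2$, there is a constant $C_1$ such that
\begin{equation}\label{testbounds}
\begin{gathered}
c\varphi_1\le-r\varphi_r\le C\varphi_1,\qquad r^2|\nabla^2\varphi|+r|\nabla\varphi_1|\le C\varphi_1,\\
r^2\Delta\varphi\ge\varphi_1\big(c-C\mathbf 1_{r\le C_1\rho}\big).
\end{gathered}
\end{equation}
In particular, the values of $\varphi_1$ at comparable radii are comparable. We estimate the three terms of $Y'=\I(s,g)+\I(u,s)+\I(u,u)$.

On the core, $h\le(r/\rho_0)^n$. By \eqref{nJ} and \eqref{testbounds}, $|\nabla^2\varphi|\le C\delta^\beta$ and $|\nabla\varphi|\le C\delta^{\beta+1}$ there. Also $\varphi\ge c$ there. With \eqref{kernels} we get
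\[
|\I(s,g)|\le Cm\le CY .
\]

For radial $\varphi$ we have $\Phi_{\lambda\delta}(v):\nabla^2\varphi=K_{\lambda\delta}(v)\cdot\nabla\varphi$. Thus \eqref{pointmass} and \eqref{testbounds} give
\[
\I(u,s)\ge m\int u\big(-K_\delta\cdot\nabla\varphi-C\delta^\sigma r^\gamma\varphi_1\big)\ge cm\int u\,r^\gamma\varphi_1 .
\]

It remains to treat $\I(u,u)$. By symmetry $A_u(0)=a_0I$, and $c\le a_0\le C$ by \eqref{elliptic}. Split the integral for $A_u(v)-A_u(0)$ at $|v_*|=2r$, and use the gradient bound in \eqref{kernels} on the exterior part. Then \eqref{potential} gives $|A_u(v)-a_0I|\le Cr^\mu$. The drift part of $\I(u,u)$ is
\[
-\frac12\iint uu_*\,H(z)\cdot(\vartheta_*\nabla\varphi-\vartheta\nabla\varphi_*).
\]
If $|z|\le\frac12\min(|v|,|v_*|)$, the integrand is bounded by $Cuu_*|z|^{-\beta}\varphi_1(v)r^{-2}$. Otherwise $|z|\ge\frac13\max(|v|,|v_*|)$, and the integrand is bounded by $Cuu_*|z|^{-\beta-1}\varphi_1(v)r^{-1}$ plus the same expression with $v$ and $v_*$ exchanged. In both cases \eqref{potential} bounds the integral by $C\int u\varphi_1r^{\mu-2}$. Therefore
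\[
\I(u,u)\ge a_0\int u\Delta\varphi-C\int u\varphi_1r^{\mu-2}.
\]

The quantity $Cr^{\mu-2}$ is at most a small multiple of $r^{-2}$ plus a constant. Adding the three estimates, we find
\[
Y'\ge\int\frac{u\varphi_1}{r^2}\big(c+cmr^{-\beta}-C\mathbf 1_{r\le C_1\rho}\big)-CY .
\]
Now \eqref{Ycrude} follows from $h\le(r/\rho)^2$. If $m\ge\Gamma\rho^\beta$ with $\Gamma$ large, the second term in the bracket dominates the third. For $r\ge\rho$ we have $h\ge1/2$ and $u=g$, which gives \eqref{Ygain}.
\end{proof}

\subsection{The core persists}
\begin{lemma}\label{lem:persist}
There is a constant $m_*>0$ with the following property. If $m_0\le m_1\le m_*$ and $m(t_1)\ge m_1$, then $m(t)\ge m_1/2$ for $t_1\le t\le t_*$.
\end{lemma}
\begin{proof}
Take $\rho=\ell=(m_1/(4\Gamma))^{1/\beta}$, which lies in $[\rho_0,1]$, and write $\varphi=\varphi_{\rho,\rho}$. Then $2^J\varphi\le1$ everywhere, and $2^J\varphi\ge0.9$ on the core. Also $\varphi\le\min(1,(\rho/r)^{d+1})$. By H\"older's inequality and $\nu>\beta$,
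\[
2^J\int u\varphi\le C\rho^\nu\le m_1/10
\]
if $m_*$ is small. As long as $m\ge m_1/4$, inequality \eqref{Ygain} gives $Y(t)\ge e^{-CT_0}Y(t_1)\ge0.9\,Y(t_1)$. During that time,
\[
m(t)\ge2^JY(t)-m_1/10\ge0.81\,m_1-0.1\,m_1>m_1/2 .
\]
By continuity, $m$ never reaches $m_1/4$.
\end{proof}

Taking $t_1=0$ and $m_1=m_0$ gives $m\ge m_0/2$. Lemma \ref{lem:outer} gives $X\le X_0+1/2$ for small $T_0$. Both bounds improve on \eqref{bootstrap}, so $t_*=T_0$. This proves \eqref{outer}.

\subsection{The lower bound for the condensate}
Let $\ell_0=\rho_0^{1/\omega}$, and let $\mathcal P(\ell)$ be the statement
\[
m(t)\ge\Gamma\ell^{\omega\beta}\qquad\text{for all }t\text{ with }\ell^2\le t\le T_0 .
\]
The statement $\mathcal P(\ell_0)$ holds, because $m\ge m_0/2\ge\Gamma\rho_0^\beta$.

\begin{lemma}\label{lem:step}
There is a constant $\ell_*\in(0,1)$ such that $\mathcal P(\ell)$ implies $\mathcal P(\ell^{1-2\varepsilon})$ whenever $\ell_0\le\ell\le\ell_*$.
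\end{lemma}
\begin{proof}
We may assume $\ell^{2-4\varepsilon}\le T_0$, since otherwise the conclusion is empty. Put $\rho=\ell^\omega$, $\varphi=\varphi_{\rho,\ell}$ and $Y=Y_{\rho,\ell}$.

Since $f_0\ge c$ on $B_1$, we have $Y_{\ell,\ell}(0)\ge c\ell^d$. By \eqref{Ycrude}, also $Y_{\ell,\ell}(\ell^2)\ge c\ell^d$. Moreover $\phi_\rho\ge\tau\phi_\ell$ and $\Xi_\tau(\tau x)=\tau\Xi_1(x)$, so $\varphi\ge\tau\varphi_{\ell,\ell}$. Hence, for a constant $c_1>0$,
\[
Y(\ell^2)\ge Y_1:=c_1\tau\ell^d=c_1\ell^{\omega\alpha+d-\alpha}.
\]

For $r\ge\ell^{1-\varepsilon}$ we have $\phi_\rho\le\tau\ell^{\varepsilon\alpha}$, and so $\varphi\le\phi_\rho^{J+1}\tau^{-J}\le\tau\ell^{d+1}$ by \eqref{nJ}. If $\ell_*$ is small, this region contributes at most $Y_1/4$ to $Y$. For $t\ge\ell^2$, the region $r\le\rho$ contributes at most $m+C\rho^\nu\le C_2m$, by \eqref{morrey} and $\mathcal P(\ell)$.

Suppose that $C_2m\le Y_1/4$ throughout $[\ell^2,\ell^{2-4\varepsilon}]$. On this interval \eqref{Ygain} gives
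\[
Y'\ge c\ell^{2\varepsilon-2}(Y-Y_1/2)-CY .
\]
For small $\ell_*$, it follows that $Y$ stays at least $Y_1$ and that $Y'\ge c\ell^{2\varepsilon-2}Y$. Thus
\[
Y(\ell^{2-4\varepsilon})\ge c_1\ell^{\omega\alpha+d-\alpha}\exp(c\ell^{-2\varepsilon}).
\]
For small $\ell_*$ this exceeds the total mass, which is impossible.

So there is a time $t_1\le\ell^{2-4\varepsilon}$ at which
\[
m(t_1)\ge\frac{Y_1}{4C_2}\ge m_1:=2\Gamma\ell^{(1-2\varepsilon)\omega\beta}.
\]
The second inequality holds for small $\ell_*$ by \eqref{exponents}, and we may also assume $m_1\le m_*$. If $m_1\ge m_0$, Lemma \ref{lem:persist} gives $m\ge m_1/2$ on $[t_1,T_0]$. If $m_1<m_0$, the same bound follows from $m\ge m_0/2$.
\end{proof}

Take $T_0\le\ell_*^2$ and set $\ell_{j+1}=\ell_j^{1-2\varepsilon}$. This sequence increases to $1$. Given $t\in[\ell_0^2,T_0]$, choose $j$ with $\ell_j^2\le t<\ell_{j+1}^2$. By Lemma \ref{lem:step} and induction, $\mathcal P(\ell_j)$ holds. By \eqref{exponents},
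\[
m(t)\ge\ell_j^{\omega\beta}=(\ell_{j+1}^2)^{\frac{\omega\beta}{2(1-2\varepsilon)}}\ge t^{\kappa+\eta}.
\]
Since $\ell_0\to0$ as $\delta\to0$, this proves the lower bound in \eqref{growth}.

\subsection{The upper bound for the condensate}
Fix $t\le T_0$. Let $\bar m=\max_{[0,t]}m$, $\rho=(c_0\bar m)^{1/\beta}$ and $\varphi=\zeta(v/\rho)$. Choose the constant $c_0$ so small that $\rho\le1$ and $\int f_0\varphi\le C\rho^d\le C\rho^\beta\le\bar m/2$.

Since $\bar m\ge m_0$, we have $\rho\ge2L\delta$. So $\varphi=1$ on the core, and $\I(s,g)=0$. By \eqref{morrey} and \eqref{pointmass}, $|\I(u,s)|\le C\bar m\rho^{\gamma+\nu}$. By \eqref{morrey}, \eqref{potential} and \eqref{pair}, $|\I(u,u)|\le C\rho^{\nu-2}$. Integrating up to the time at which $\bar m$ is attained gives
\[
\bar m\le m_0+\frac{\bar m}2+Ct\,\bar m^{(\nu-2)/\beta}.
\]
Thus either $\bar m\le4m_0$ or $\bar m\le Ct^{\beta/(\beta+2-\nu)}$. By \eqref{pchoice} and \eqref{morrey},
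\[
\int_{r\le2L\delta}g(t)\le4m_0+C\delta^\nu+Ct^{\kappa-\eta/2}.
\]
For small $T_0$, the last term is at most $t^{\kappa-\eta}/2$. Let $t_\delta$ be the smallest number with $t_\delta\ge\ell_0^2$ and $t_\delta^{\kappa-\eta}\ge2(4m_0+C\delta^\nu)$. Then $t_\delta\to0$, and \eqref{growth} holds. \qed

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
As in \cite{LJH}, we use an energy estimate. We absorb the cubic terms by smallness of the error, so that no bound on $\nabla g$ is needed. Here $0<\beta\le d/2$. Put $h=g-f$, $j=6+\gamma/2>4$, and
\[
Z=\|h\|_w,\qquad G=\|\jv^j\nabla h\|_2,\qquad U=Z+G .
\]
We work on a time interval on which $Z\le Z_0$, for a small constant $Z_0\le1$.

\emph{Ellipticity.} For a unit vector $e$,
\[
e\cdot\Phi_{\lambda\delta}(v-w)e=\psi_{\lambda\delta}(v-w)\operatorname{dist}(w,v+\R e)^2 .
\]
The points of $B_1$ at distance at least $1/2$ from a given line form a set of measure at least $c$. Since $f\ge c$ on $[0,T]\times B_1$, the integral of $g$ over this set is at least $c-CZ_0$. As $g\ge0$, we get $A:=D^{nn}(g)\ge c\jv^\gamma I$.

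\emph{The coefficients generated by $h$.} Split both kernels with the cutoff $\zeta(z)$, and write $D^{nn}(h)=D_0+D_1$ and $F^{nn}(h)=F_0+F_1$, where the index $0$ denotes the part near $z=0$. Then
\[
\|D_1\|_\infty+\|F_1\|_\infty+\|\nabla\cdot F_1\|_\infty\le C\|h\|_1\le CZ .
\]
The near kernels are supported in $\{|z|\le2\}$. They are bounded by $C|z|^{-d/2}$, and their gradients by $C|z|^{-d/2-1}$. Young's inequality $L^{4/3}*L^2\subset L^4$ gives $\|\jv^jD_0\|_4\le CZ$. In $F_0$, split the kernel again with $\zeta(z/\ell)$, $0<\ell\le1$, and move the derivative onto the exterior piece. This gives
\[
\|\jv^jF_0\|_4\le C\ell^{d/4}U+C\ell^{d/4-1}Z .
\]
Choose $\ell=Z/U$ if $h\ne0$. Together with the Gagliardo-Nirenberg inequality, we obtain
\begin{equation}\label{L4}
\big\|\jv^j(|D_0|+|F_0|)\big\|_4\le CZ^{d/4}U^{1-d/4},\qquad \|\jv^jh\|_4\le CZ^{1-d/4}U^{d/4}.
\end{equation}

\emph{The energy inequality.} Let $\mathcal R=\partial_tg-Q^{nn}(g)$. Then
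\[
\partial_th=\nabla\cdot\big(A\nabla h-(F^{nn}(f)+F_1)h-F_0h+\mathcal F\big)+\mathcal R,
\]
where
\[
\mathcal F=\big(D^{nn}(h)+(D^{nn}-D)f\big)\nabla f-\big(F^{nn}(h)+(F^{nn}-F)f\big)f .
\]
Test with $\jv^{12}h$, and note that $\|\jv^{j-12}\nabla(\jv^{12}h)\|_2\le CU$ and $3j\ge12$. The coefficients $D^{nn}(f)$, $F^{nn}(f)$ and $\nabla\cdot F^{nn}(f)$ are bounded uniformly in the surrogates. The four parts of the flux contribute as follows.
\begin{itemize}
\item The diffusion gives at most $-cG^2+C\int|A|\jv^{10}h^2$. Since $|A|\le C+|D_0|$, \eqref{L4} bounds this by $-cG^2+CZ^2+CZU^2$.
\item The term $(F^{nn}(f)+F_1)h$ gives at most $CZ^2$, after an integration by parts.
\item The term $F_0h$ gives at most $CZU^2$, by \eqref{L4}.
\item The term $\mathcal F$ gives at most $C(Z^{d/4}U^{1-d/4}+\mathcal E)U$, by \eqref{L4} and the rapid decay of $f$ and $\nabla f$.
\end{itemize}
For small $Z_0$, Young's inequality yields
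\[
\frac d{dt}Z^2\le CZ^2+C\mathcal E^2+C\|\mathcal R\|_w^2 .
\]
By Gronwall's inequality, $Z\le C\mathcal E$ as long as $Z\le Z_0$. If $\mathcal E$ is small enough, then $Z(0)\le\mathcal E<Z_0$ and $C\mathcal E<Z_0$. By continuity, the bound holds on all of $[0,T]$. \qed

\begin{thebibliography}{99}
\bibitem{BGL} A. L. Bertozzi, J. B. Garnett and T. Laurent, \emph{Characterization of radially symmetric finite time blowup in multidimensional aggregation equations}, arXiv:1204.1095.
\bibitem{Chen} J. Chen, \emph{Nearly self-similar blowup of the slightly perturbed homogeneous Landau equation with very soft potentials}, arXiv:2311.11511.
\bibitem{DV} L. Desvillettes and C. Villani, \emph{On the spatially homogeneous Landau equation for hard potentials. I}, Comm. Partial Differential Equations 25 (2000), 179--259.
\bibitem{DS} J. Dolbeault and C. Schmeiser, \emph{The two-dimensional Keller-Segel model after blow-up}, Discrete Contin. Dyn. Syst. 25 (2009), 109--121.
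\bibitem{Dong} H. Dong, \emph{The aggregation equation with power-law kernels: ill-posedness, mass concentration and similarity solutions}, arXiv:1005.2232.
\bibitem{GGN} N. Gismondi, W. Golding and M. Novack, \emph{A sharp rigidity/flexibility threshold for the isotropic Landau equation}, arXiv:2608.13758.
\bibitem{GW} M. P. Gualdani and R. Winter, \emph{A blow-down mechanism for the Landau-Coulomb equation}, arXiv:2407.08670.
\bibitem{GS} N. Guillen and L. Silvestre, \emph{The Landau equation does not blow up}, arXiv:2311.09420.
\bibitem{KSKL} M. Kim, S.-J. Son, Y. Kim and D. Lee, \emph{A physics-informed, global-in-time neural particle method for the spatially homogeneous Landau equation}, arXiv:2603.10874.
\bibitem{KSCL} G. Ko, S.-J. Son, S. Y. Cho and M.-S. Lee, \emph{A theory-guided weighted $L^2$ loss for solving the BGK model via physics-informed neural networks}, arXiv:2604.04971.
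\bibitem{LJH} J. Y. Lee, J. Jang and H. J. Hwang, \emph{opPINN: Physics-informed neural network with operator learning to approximate solutions to the Fokker-Planck-Landau equation}, arXiv:2207.01765.
\bibitem{Li} X. Li, \emph{Simultaneous approximations of multivariate functions and their derivatives by neural networks with one hidden layer}, Neurocomputing 12 (1996), 327--343.
\bibitem{Smo} M. von Smoluchowski, \emph{Versuch einer mathematischen Theorie der Koagulationskinetik kolloider L\"osungen}, Z. Phys. Chem. 92 (1917), 129--168.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{Tab} C. Tabary, \emph{Weak-strong uniqueness for the Landau equation by a relative entropy method}, arXiv:2505.21120.
\bibitem{Vel} J. J. L. Vel\'azquez, \emph{Point dynamics in a singular limit of the Keller-Segel model 1: Motion of the concentration regions}, SIAM J. Appl. Math. 64 (2004), 1198--1223.
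\bibitem{WLHW} C. Wang, S. Li, D. He and L. Wang, \emph{Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?}, Advances in Neural Information Processing Systems 35 (2022).
\end{thebibliography}

\end{document}
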